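# The price of continuous weights in the robust error-term-scale estimate

Claude

*Autonomous unpublished manuscript*

**Abstract:** The estimate of the error variance based on the least weighted squares is, up to a constant, the minimum of a weighted sum of ordered squared residuals. Two worst-case lower bounds are proved for this minimization, with $n$ observations and $p$ regressors. For every nonzero, nonincreasing Lipschitz weight function vanishing near 1, and for $p$ up to a small multiple of $n$, there are data with at least $(cn^2/p)^p$ isolated global minimizers. This is optimal up to the constant $c$, and an arbitrarily small shift of one observation can make any of the minimizers the unique one. For trapezoidal weights and $p$ proportional to $n$, exact evaluation needs time $2^{\Omega(n\log n/\log\log n)}$ under the Exponential Time Hypothesis. For comparison, $n!$ least squares fits always suffice, and $2^n$ suffice for the least trimmed squares.

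*Keywords and phrases:* least weighted squares, scale estimate, number of minimizers, Exponential Time Hypothesis.

Consider data $(X_i,Y_i)\in R^p\times R$, $i=1,\dots,n$, to which a linear model is fitted. No intercept is imposed. Write $r_i(\beta)=Y_i-X_i'\beta$, and let $r^2_{(1)}(\beta)\le\dots\le r^2_{(n)}(\beta)$ be the ordered squared residuals. For a nonincreasing $w:[0,1]\to[0,1]$ put

$$Q(\beta)=\sum_{i=1}^n w_i\,r^2_{(i)}(\beta),\qquad w_i=w\Big(\frac{i-1}{n}\Big).\tag{1}$$

A minimizer of $Q$ is a *least weighted squares* (LWS) estimate. The corresponding scale estimate of Víšek [14] is

$$\hat\sigma^2_{LWS}=\frac1{\gamma n}\min_\beta Q(\beta),$$

where $\gamma>0$ does not depend on the data. Zero-one weights give the *least trimmed squares* (LTS). We shall work with two classes of weight functions.

**Conditions $\mathcal W1$** The function $w$ is nonincreasing and Lipschitz with constant $L$, $w(0)=1$, and $w=0$ on $[b,1]$ for some $b<1$.

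**Conditions $\mathcal W2$** For some rational $0<a<b\le1$, the function $w$ equals 1 on $[0,a]$, is linear on $[a,b]$, and equals 0 on $[b,1]$.

**Remark 1** Conditions $\mathcal W1$ are Conditions $\mathcal C2$ of [14], together with the requirement that a positive fraction of the data be rejected. All weight functions displayed in the numerical study of [14] satisfy $\mathcal W2$.

Hettmansperger and Sheather [7] drew attention to the sensitivity of high-breakdown fits to small shifts of the data, and Ellis [4] studied such instability in general. In [14] it is illustrated by a tie between two fits and ascribed to the zero-one objective function, which is the reason given for using continuous weights. The theorems of [14] are asymptotic, and the estimates are evaluated by an iterative approximation. One would like to add finite-sample guarantees: that continuous weights leave fewer competing fits than LTS, and that $\hat\sigma^2_{LWS}$ can be evaluated exactly at a comparable cost. We show how far these two improvements can go.

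The closest earlier results concern other estimators. Krivulin [10] counted the local minima of the least median of squares. LTS can be found from at most $2^n$ subsamples, and from $O(n^{p+1})$ of them for fixed $p$; see Klouda [9] and Mount et al. [12]. Bernholt [1] proved that LTS is NP-hard. Černý et al. [2] minimize general rank-based objective functions by enumerating the orderings of the residuals, and Lemma 1 below is the same standard counting argument. To our knowledge, no earlier lower bound separates LWS from LTS.

Theorem 1 shows that under $\mathcal W1$ the counting bound is attained, up to a constant factor per regressor, even by global minimizers. For fixed $p$ their greatest finite number is thus of order $n^{2p}$. Theorem 2 shows that under $\mathcal W2$ and the Exponential Time Hypothesis, with $p$ unrestricted, no algorithm evaluates $\hat\sigma^2_{LWS}$ in time $C^n$, however large $C$ is.

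Superexponential lower bounds of this kind were developed for combinatorial problems by Lokshtanov, Marx and Saurabh [11] and by Cygan et al. [3]. From [3] we borrow the grouping of vertices and the guessing of multiplicities. We also use a covering family in the spirit of Naor et al. [13], and the comparison of multisets by sums of reciprocals, as in Haböck [6].

## Counting the minimizers

For a permutation $\pi$ put $Q_\pi(\beta)=\sum_i w_{\pi(i)}r_i^2(\beta)$. By the rearrangement inequality,

$$Q=\min_\pi Q_\pi,\tag{2}$$

and any $\pi$ which ranks the squared residuals at $\beta$ attains the minimum there. In particular, (1) is nondecreasing in each squared residual, and $\min Q$ is attained.

**Lemma 1** For $p\le n$ and any data, $Q$ has at most $(en^2/p)^p$ strict local minimizers.

**Proof:** Those of the equations $r_i(\beta)=\pm r_j(\beta)$ which define hyperplanes cut $R^p$ into at most $\sum_{l\le p}\binom{n^2}{l}\le(en^2/p)^p$ open cells. On the closure of each cell, $Q$ equals one $Q_\pi$.

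Let $\beta^*$ be a strict local minimizer in that closure. Near $\beta^*$ we have $Q_\pi(\beta)\ge Q(\beta)>Q_\pi(\beta^*)$ for $\beta\ne\beta^*$. Hence $\beta^*$ is the unique minimizer of the convex function $Q_\pi$, and each cell accounts for at most one such point. □

**Remark 2** For LTS retaining $h$ observations, the same argument gives the bound $\binom nh$. It also gives $O(n^{p+1})$ for fixed $p$. Indeed, for $\beta$ in a cell, $Q_\pi$ is determined by the position of $(\beta,|r|_{(h)}(\beta))$ relative to the $2n$ hyperplanes $r_i(\beta)=\pm t$ in $R^{p+1}$.

For the lower bound we first construct a function of $p$ variables with many tied minima. Let $h$ be the number of positive weights, and let $d$ be the number of distinct values among $w_{p+2},\dots,w_h$. Assume $d\ge p$ and put $K=h-2p-1\ge0$. Given constants $H_1,\dots,H_K$ and $t\in[0,1]^p$, arrange the $h$ numbers

$$0,\quad t_1^2,\dots,t_p^2,\quad(1-t_1)^2,\dots,(1-t_p)^2,\quad H_1,\dots,H_K\tag{3}$$

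in increasing order. Denote their sum with weights $w_1,\dots,w_h$ by $G(t)$.

**Lemma 2** There are $H_1,\dots,H_K\in[1/4,1]$ for which $G$ has at least $p!\,\lfloor d/p\rfloor^p$ minimizers. The minimizers are finite in number and lie in $(0,1)^p$.

**Proof:** As in (2), $G$ is the minimum of finitely many functions of the form $\text{const}+\sum_j[a_jt_j^2+b_j(1-t_j)^2]$ with $a_j,b_j>0$. Each has a single minimizer, which lies in $(0,1)^p$. This proves the second assertion.

Put $u_j=w_{p+2-j}$ for $1\le j\le p$ and $v_l=w_{p+1+l}$ for $1\le l\le p+K$. Then

$$u_p\ge\dots\ge u_1\ge v_1\ge\dots\ge v_{p+K}>0.$$

Split $\{1,\dots,p+K\}$ into consecutive intervals $I_1,\dots,I_p$, so that $v_l$ takes at least $\lfloor d/p\rfloor$ values on each and no value occurs in two of them. We can write

$$I_j=\{j+K_{j-1},\dots,j+K_j\},\qquad0=K_0\le\dots\le K_p=K.$$

The numbers

$$\theta_{j,i}=\frac{u_j^2}{(u_j+v_{j+i-1})(u_j+v_{j+i})},\qquad1\le j\le p,\quad1\le i\le K,$$

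lie in $[1/4,1]$ and are nondecreasing in both indices. Put $H_i=\theta_{j,i}$ for $K_{j-1}<i\le K_j$. Then $H_1\le\dots\le H_K$.

The function $G$ is invariant under permutations of coordinates and under each reflection $t_j\mapsto1-t_j$. So its minimum is attained in the region $1/2\ge t_1\ge\dots\ge t_p\ge0$. There $t_j^2$ receives the weight $u_j$. If $k_j$ of the numbers $H_i$ precede $(1-t_j)^2$ in the ordering, then $k_1\le\dots\le k_p$. The weight of $(1-t_j)^2$ is $v_{j+k_j}$, and the weight of $H_i$ is

$$v_{i+\#\{j:\,k_j<i\}}=v_{i+p}+\sum_{j:\,k_j\ge i}(v_{j+i-1}-v_{j+i}).$$

Hence $G(t)$ equals

$$G_k(t)=\sum_{i}v_{i+p}H_i+\sum_{j}\Big[u_jt_j^2+v_{j+k_j}(1-t_j)^2+\sum_{i\le k_j}(v_{j+i-1}-v_{j+i})H_i\Big].$$

Every sequence $0\le k_1\le\dots\le k_p\le K$ describes an assignment of the weights, so $G\le G_k$ on the whole cube. Consequently $\min G=\min_k\min_tG_k(t)$.

The $j$-th bracket is minimal at $t_j=v_{j+k_j}/(u_j+v_{j+k_j})$. Denote its minimum by $f_j(k_j)$. Since $\min_t[ut^2+v(1-t)^2]=uv/(u+v)$, we get

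$$f_j(i)-f_j(i-1)=(v_{j+i-1}-v_{j+i})(H_i-\theta_{j,i}).$$

This is nonpositive for $i\le K_{j-1}$, zero for $K_{j-1}<i\le K_j$, and nonnegative for $i>K_j$. Thus every $k$ with $K_{j-1}\le k_j\le K_j$ for all $j$ is optimal. Therefore all the points

$$t_j=\frac{v_{l_j}}{u_j+v_{l_j}},\qquad l_j\in I_j,\quad j=1,\dots,p,$$

minimize $G$. There are at least $\lfloor d/p\rfloor^p$ of them, and each satisfies $t_1>\dots>t_p$. Permuting the coordinates gives the factor $p!$. □

**Theorem 1** Let Conditions $\mathcal W1$ hold, $n>1/(1-b)$ and $2\le p+1\le n/(2L)$. Then there are data for which the set $\mathcal M$ of global minimizers of $Q$ is finite and

$$\Big(\frac{1-b}{8eL}\cdot\frac{n^2}{p}\Big)^p\le\#\mathcal M\le\Big(\frac{en^2}{p}\Big)^p.$$

Moreover, for each $\beta^*\in\mathcal M$, an arbitrarily small shift of the first observation $(X_1,Y_1)$ makes $\beta^*$ the unique LWS estimate.

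**Proof:** We have $h<bn+1<n$ and $w_{p+2}\ge1/2$. From $w_{p+2}$ the weights fall to zero by steps of at most $L/n$. Hence $d\ge n/(2L)>p$ and Lemma 2 applies. Put $J=p+\lfloor(n-h)/2\rfloor$ and take the following $n$ observations:

- $(X_1,Y_1)=(0,0)$;
- $(0,\sqrt{H_i})$ for $i=1,\dots,K$;
- for each $j=1,\dots,J$, two observations with the common regressor $2(p+1)(1,j,\dots,j^{p-1})'$ and the responses $2(p+1)j^p$ and $2(p+1)j^p-1$;
- one observation $(0,1)$, if $n-h$ is odd.

The $j$-th pair has residuals $\tau_j$ and $\tau_j-1$, where $\tau_j=2(p+1)P_\beta(j)$ and $P_\beta(x)=x^p-\sum_l\beta_lx^{l-1}$. For any set $S$ of $p+1$ integers, Lagrange interpolation gives

$$1=\sum_{j\in S}\frac{P_\beta(j)}{\prod_{l\in S\setminus\{j\}}(j-l)}\le\sum_{j\in S}|P_\beta(j)|.$$

So at most $p$ indices satisfy $|\tau_j|<2$. On the other hand, for any set $E$ of $p$ indices, the map $\beta\mapsto\tau_E=(\tau_j)_{j\in E}$ is a bijection of $R^p$.

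Fix $\beta$, and choose such an $E$ containing all $j$ with $|\tau_j|<2$. Let $t$ be the point of $[0,1]^p$ nearest to $\tau_E$. Replacing $\tau_E$ by $t$ increases no squared residual. The pairs outside $E$, together with the observation $(0,1)$ if present, supply $n-h$ squared residuals which are at least 1. The numbers (3) are at most 1. Hence $Q(\beta)\ge G(t)$, with equality if $\tau_E\in[0,1]^p$.

The minimizers of $G$ are interior points of the cube. It follows that $\mathcal M$ is in one-to-one correspondence with the pairs $(E,t)$ in which $t$ minimizes $G$. So $\mathcal M$ is finite and

$$\#\mathcal M\ge\binom Jp\,p!\,\lfloor d/p\rfloor^p.\tag{4}$$

Here $\binom Jp p!\ge(J/e)^p$, $J\ge(1-b)n/2$ and $\lfloor d/p\rfloor\ge n/(4Lp)$. This gives the lower bound, and Lemma 1 gives the upper one.

Finally, choose $x$ so that $\beta\mapsto x'\beta$ is injective on $\mathcal M$. Move the first observation to $(\varepsilon x,\varepsilon x'\beta^*)$ with any $\varepsilon>0$. The objective function decreases nowhere and is unchanged at $\beta^*$. At every other point of $\mathcal M$ the smallest squared residual, whose weight is 1, changes from zero to a positive number. □

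**Remark 3** Surround the points of $\mathcal M$ by small disjoint balls. After any sufficiently small perturbation of all the data, $Q$ is still larger on the boundary of each ball than at its centre. So the lower bound holds for the number of *local* minimizers on an open set of data, including data in general position.

## Evaluating the scale estimate

In this section the data are rational, $\ell$ is their total length in bits, and algorithms are deterministic. By (2), $\min Q$ can be found in time $n!\,\ell^{O(1)}$.

The *Exponential Time Hypothesis* (ETH) states that, for some $c>0$, 3-SAT with $N$ variables cannot be decided in time $O(2^{cN})$. We use the following known consequence of the sparsification lemma [8] and the reductions in [5]; see also [3].

**Assertion 1** Under ETH there is $c_*>0$ such that 3-colourability of graphs with $N$ vertices and maximum degree at most 4 cannot be decided in time $O(2^{c_*N})$.

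We shall store the colours of many vertices in the rank of a single residual. The following problem serves as an intermediate step.

**Definition 1** Let $D\ge2$ divide $k$. Split $\{1,\dots,k\}$ into consecutive *groups* of size $D$, numbered $g=1,\dots,k/D$. An *arrangement* is a vector $s\in\{0,\dots,D-1\}^k$ which takes every value once in each group. An *arrangement problem* asks whether some arrangement satisfies given constraints of two kinds:

1. at most $k$ linear equations, with integer coefficients of absolute value at most $D$ and integer right-hand sides of absolute value at most $2kD^2$;
2. for each *class* of a given partition of $\{1,\dots,k\}$, a prescribed multiset of the values $s_j$ on that class.

The classes need not be related to the groups.

**Lemma 3** There is an absolute constant $C_0$ with the following property. Let a graph have $N$ vertices and maximum degree at most 4, let $m\ge1$ be an integer, and put $\Delta=(m+1)^{C_0m}$. Then one can construct at most

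$$2^{C_0k}(k+1)^{\Delta}\tag{5}$$

arrangement problems, with common parameters $D\le\Delta$ and $3N/m\le k\le3N/m+15+D$, such that the graph is 3-colourable if and only if one of them is solvable. The construction takes time polynomial in $N$ and (5).

**Proof:** *Packing the colours.* Using a greedy 5-colouring, split the vertices into at most $N/m+5$ independent sets of size at most $m$, called blocks. Each block meets at most $4m$ edges. So we can greedily label the edges $e$ by $l(e)\in\{1,\dots,8m\}$ in such a way that edges meeting a common block have different labels.

Let $q_1,\dots,q_{8m}$ be the first odd primes, let $M$ be their product, and put $D=8mM$. Let $\eta_l\in\{0,\dots,M-1\}$ be congruent to 1 modulo $q_l$ and to 0 modulo the other primes. For each block $B$ introduce three integer unknowns with the following admissible values:

- $x_B\in[0,M)$, such that for some $\chi:B\to\{0,1,2\}$ we have $x_B\equiv\chi(v)\pmod{q_{l(e)}}$ for every $v\in B$ and every edge $e$ at $v$;
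- $y_B\in[0,M)$, such that $y_B\not\equiv0\pmod{q_{l(e)}}$ for every edge $e$ meeting $B$;
- $t_B\in[0,D)$.

Writing $B(e)$ for the other block met by $e$, impose for each $B$ the equation

$$\sum_{e\text{ meets }B}\eta_{l(e)}\,(x_B-x_{B(e)})=y_B+M(t_B-4mM).\tag{6}$$

Modulo $q_{l(e)}$, equation (6) says that the colours at the two ends of $e$ differ. So an admissible solution gives a proper colouring. Conversely, a proper colouring gives the $x_B$ by the Chinese remainder theorem. The left side of (6) is less than $4mM^2$ in absolute value, and division by $M$ with remainder gives admissible $y_B$ and $t_B$.

Add unconstrained unknowns in $[0,D)$ until their total number $k$ is a multiple of $D$. Rename the unknowns $z_1,\dots,z_k$ and their admissible sets $S_1,\dots,S_k$. Each such set is determined by the way the labels are attached to the vertices of a block. So the number $\nu$ of distinct sets $S_j$ is at most $(m+1)^{8m}+2^{8m}+1$. Since $M=(m+1)^{O(m)}$, we have $2D^2\nu\le\Delta$ if $C_0$ is large.

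*Making the values distinct.* Say that $o\in(\mathbb Z/D\mathbb Z)^D$ covers $z\in(\mathbb Z/D\mathbb Z)^D$ if the coordinates of $z+o$ are distinct. Every $z$ is covered by a fraction $D!/D^D\ge e^{-D}$ of all $o$. Repeatedly choose an $o$ which covers the most vectors not yet covered. In time $D^{O(D)}$ this gives a family of at most $1+e^DD\log D=2^{O(D)}$ vectors covering every $z$.

Choose one member of this family for each group and one carry bit for each coordinate. Each of these $2^{O(k)}$ choices defines integer offsets $o_j\in[-D,D)$, namely the chosen residue minus $D$ times the carry bit. For every $z\in\{0,\dots,D-1\}^k$, at least one choice makes $s=z+o$ an arrangement.

*Prescribing the multisets.* For each choice of offsets, substitute $z=s-o$ in (6). The resulting equations obey the bounds of Definition 1. Put two indices in the same class if they have the same pair $(S_j,o_j)$; there are at most $2D\nu$ classes. For each class prescribe a multiset of the appropriate size, supported on $(S_j+o_j)\cap[0,D)$. This can be done in at most $(k+1)^{2D^2\nu}$ ways, and we list all of them.

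A solution of any listed problem gives an admissible solution of (6). Conversely, every admissible solution of (6) arises in this way. □

Now let $\mathcal W2$ hold, and fix $k$ and $D$. We construct data whose LWS estimates correspond exactly to the arrangements. Put $p=k$, $n=C_wk$ and $\delta=1/((b-a)n)$. The integer $C_w$ depends only on $w$ and is chosen so that $an$ is an integer, $an\ge7k$ and $k\delta\le1/2$. The first $an$ weights equal 1, and the next $k$ are

$$v_{g,s}=1-\delta\big((g-1)D+s\big)\in[1/2,1],\qquad1\le g\le k/D,\quad0\le s<D.$$

Put

$$\alpha=100kD^D,\qquad A_g=\alpha^2+\delta D(g-1),\qquad T=(\alpha^2+1)/\delta.$$

The purpose of this choice is that

$$A_g+v_{g,s}=\delta(T-s)\tag{7}$$

does not depend on $g$.

Let $\mathbf e_j$ be the $j$-th unit vector. For each index $j$ in group $g$, take one *main* observation $(\mathbf e_j,g)$. Take also five *anchor* observations $(c\,\mathbf e_j,0)$, whose rational multipliers $c$ have squares adding up to $A_g$. One multiplier is $\alpha$. The other four exist by Lagrange's four-square theorem and can be found by exhaustive search in time $n^{O(1)}$. Finally, add $an-5k\ge2k$ *blank* observations $(0,0)$.

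Denote by $Q_1(\beta)$ the sum of these $n_1=an+k$ ordered squared residuals with the weights $w_1,\dots,w_{n_1}$. For an arrangement $s$ and $j$ in group $g$ put

$$\beta_j(s)=\frac{g\,v_{g,s_j}}{A_g+v_{g,s_j}},\qquad\text{and let}\qquad Q_0=\sum_{g=1}^{k/D}\sum_{i=0}^{D-1}\frac{g^2A_gv_{g,i}}{A_g+v_{g,i}}.$$

**Lemma 4** We have $\min Q_1=Q_0=Q_1(\beta(s))$ for every arrangement $s$. If $0\le\varepsilon\le1/10$ and $Q_1(\beta)\le Q_0+\varepsilon^2$, then $\|\beta-\beta(s)\|\le\varepsilon$ for some arrangement $s$.

**Proof:** Write $g(j)$ for the group of $j$. Any assignment $\pi$ of the weights gives a quadratic

$$Q_{1,\pi}(\beta)=\sum_j\big[\tilde A_j\beta_j^2+\tilde v_j(g(j)-\beta_j)^2\big],\qquad\tilde A_j\ge\alpha^2/2,\quad1/2\le\tilde v_j\le1.$$

Its minimizer $\beta^\pi$ lies in $[0,2k/\alpha^2]^k$, and

$$Q_{1,\pi}(\beta)\ge\min Q_1+\tfrac12\alpha^2\|\beta-\beta^\pi\|^2.$$

Suppose $Q_1(\beta)\le\min Q_1+\varepsilon^2$, and let $\pi$ rank the squared residuals at $\beta$. Then $\|\beta-\beta^\pi\|\le\sqrt2\,\varepsilon/\alpha\le\varepsilon$, and hence $|\beta_j|\le1/(5\alpha)$ for all $j$.

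So all blank and anchor residuals are less than $1/2$ in absolute value, and the main residuals of group $g$ lie in $(g-1/2,g+1/2)$. Therefore $\pi$ gives weight 1 to all blanks and anchors, and gives the weights $v_{g,0},\dots,v_{g,D-1}$ to the main observations of group $g$ in some order. This means that $\beta^\pi=\beta(s)$ for an arrangement $s$, and $\min Q_{1,\pi}=Q_0$.

Taking $\varepsilon=0$ shows that $\min Q_1=Q_0$. Every arrangement $s$ defines an assignment of this type, so $Q_1(\beta(s))\le Q_0$ by (2). □

**Lemma 5** Let $\mathcal W2$ hold. From an arrangement problem one can construct, in time polynomial in $k$, a data set with $p=k$ and $n=C_wk$, and rational numbers $V$ and $\varepsilon>0$, such that

$$\min Q\le V+0.01\,\varepsilon^2\ \text{ if the problem is solvable},\qquad\min Q\ge V+0.32\,\varepsilon^2\ \text{ otherwise}.$$

For fixed $D$, both $\min Q$ and $1/\varepsilon$ are bounded by a polynomial in $n$.

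**Proof:** For $j$ in group $g$ define the affine function $\xi_j(\beta)=\delta(g-\beta_j)/(gA_g)$. By (7), at $\beta=\beta(s)$,

$$\xi_j=\frac1{T-s_j},\qquad T^2\xi_j-T=s_j+\frac{s_j^2}{T-s_j}.\tag{8}$$

We define an affine map $F(\beta)$ with at most $2k$ components.

For each linear equation, one component is its left side minus its right side, with every $s_j$ replaced by $T^2\xi_j-T$. By (8), at $\beta(s)$ these components differ from the integer discrepancies of the equations by a vector of norm at most $k^2D^3/(T-D)\le1/10$.

For each class $C$, with prescribed multiplicities $\mu_0,\dots,\mu_{D-1}$, one component is

$$T^D\Big(\sum_{j\in C}\xi_j(\beta)-\sum_{i=0}^{D-1}\frac{\mu_i}{T-i}\Big).\tag{9}$$

At $\beta(s)$ it equals $T^D\sum_id_i/(T-i)$, where $d_i$ is the actual multiplicity of $i$ minus $\mu_i$. Thus it vanishes if the multiset is the prescribed one.

Otherwise $U(x)=\sum_id_i\prod_{i'\ne i}(x-i')$ is a nonzero integer polynomial, because $U(i)\ne0$ whenever $d_i\ne0$. Its coefficients are at most $2kD^D\le T-1$ in absolute value. If its degree is $r$, then

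$$|U(T)|\ge T^r-(T-1)\sum_{l<r}T^l=1.$$

So (9), which equals $T^DU(T)/\prod_i(T-i)$, has absolute value at least 1. We have shown that

$$\|F(\beta(s))\|\le0.1\ \text{ if $s$ is a solution},\qquad\|F(\beta(s))\|\ge0.9\ \text{ otherwise}.\tag{10}$$

Let $\Lambda$ be one plus the sum of the absolute values of the coefficients of $F$, and put $\varepsilon=1/(10\Lambda)$. For each component of $F$, replace one blank by an observation whose residual is $\varepsilon$ times that component. Denote the resulting objective function by $Q_2$. Since $w_1,\dots,w_{n_1}\in[1/2,1]$, formula (2) gives

$$Q_1+\tfrac12\varepsilon^2\|F\|^2\le Q_2\le Q_1+\varepsilon^2\|F\|^2.$$

If $s$ is a solution, then $Q_2(\beta(s))\le Q_0+0.01\varepsilon^2$. Suppose there is no solution. For any $\beta$, either $Q_1(\beta)>Q_0+\varepsilon^2$, or Lemma 4 and (10) give $\|F(\beta)\|\ge0.9-\Lambda\varepsilon=0.8$. In both cases $Q_2(\beta)\ge Q_0+0.32\varepsilon^2$.

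It remains to fill the highest ranks. Add $n-n_1$ observations $(0,Z)$, where $Z$ is the least positive integer with $Z^2>2Q_2(0)$, and put $W=\sum_{i>n_1}w_i$. If the first $n_1$ residuals are all at most $Z$ in absolute value, then $Q=Q_2+Z^2W$. This applies to every minimizer of $Q_2$, whose squared residuals are at most $2Q_2(0)$. In the opposite case $r^2_{(n_1)}\ge Z^2$, and so

$$Q\ge Z^2/2+Z^2W>Q_2(0)+Z^2W.$$

Hence $\min Q=\min Q_2+Z^2W$, and we put $V=Q_0+Z^2W$.

As $D\le k$, all the numbers used have length polynomial in $k$. For fixed $D$ we have $T=O(n^3)$, so $\Lambda$, $Z$ and $\min Q$ are polynomially bounded. □

**Theorem 2** Let Conditions $\mathcal W2$ and ETH hold. The following statements are true even for data restricted to $p=n/C_w$.

(i) There is $c>0$ such that no algorithm computes $\gamma\hat\sigma^2_{LWS}$ exactly, or finds an LWS estimate, in time

$$2^{\,c\,n\log n/\log\log n}\,\ell^{O(1)}.$$

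(ii) For every $C>1$ there is $\kappa$ such that no algorithm approximates $\gamma\hat\sigma^2_{LWS}$ with relative error $n^{-\kappa}$ in time $C^n\ell^{O(1)}$.

**Proof:** (i) Either output determines $\min Q$, and hence decides arrangement problems by Lemma 5. Given a graph as in Assertion 1, apply Lemma 3 with $m=\lfloor c_0\log N/\log\log N\rfloor$, where $c_0$ is so small that $\Delta\le\sqrt N$ for large $N$. Then $k=O(N/m)$, the quantity (5) is $2^{o(N)}$, and

$$\frac{n\log n}{\log\log n}\le C_1N$$

with $C_1$ depending only on $w$. The supposed algorithm would decide 3-colourability in time $2^{cC_1N+o(N)}$. For $c<c_*/C_1$ this contradicts Assertion 1.

(ii) Keep $m$ fixed, so that $D$ and $\Delta$ are fixed too. For $\kappa$ large enough, depending on $m$ and $w$, relative error $n^{-\kappa}$ distinguishes the two cases of Lemma 5. So 3-colourability would be decided in time

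$$\big(2^{C_0}C^{C_w}\big)^{3N/m}N^{O(1)}.$$

For large $m$ this again contradicts Assertion 1. □

**Remark 4** In (ii), the error $n^{-\kappa}$ cannot be replaced by a constant $\rho\in(0,1)$. Round each positive weight up to the nearest number $(1+\rho)^{-l_i}$ with integer $l_i\ge0$. This changes $Q$ by a factor of at most $1+\rho$. Under $\mathcal W2$ we have $\sum_{w_i>0}\log(1/w_i)=O(n)$, so $\sum l_i=O(n/\rho)$. The rounded weights therefore admit only $(O(1/\rho))^n$ distinct assignments, and these can be enumerated.

## Numerical example

The simulations in [14] have $n=100$ and $p=3$. For heavy contamination they use the weight function of type $\mathcal W2$ with $a=0.45$ and $b=0.85$. In the notation of Theorem 1 this gives $h=85$, $d=40$ and $J=10$. By (4), there is a data set of the same size with at least

$$10\cdot9\cdot8\cdot13^3=1\,581\,840$$

isolated, exactly tied LWS estimates. All of them give the same $\hat\sigma^2_{LWS}$. Any one of them can be selected by moving a single observation arbitrarily little.

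**Conclusions.** In the worst case, continuous weights enlarge both the number of competing fits and the cost of finding the best one. Under $\mathcal W1$ and for fixed $p$, the greatest number of isolated minimizers is of order $n^{2p}$, against $O(n^{p+1})$ for LTS. Under $\mathcal W2$ and ETH, with $p$ proportional to $n$, the exponent of the search through all orderings can be reduced by at most a factor of order $\log\log n$. We do not know whether this factor can be removed from Theorem 2. Both results use specially constructed data, so they do not conflict with the consistency theorems of [14], nor with good behaviour of iterative algorithms on typical samples.
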